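\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\kmon}{\kappa_{\mathrm{mon}}}

\begin{document}
\begin{frontmatter}

\title{A dichotomy for optimal covariation in Bayesian networks under $\phi$-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When several probabilities of a Bayesian network are changed at once, the others must be covaried, and the proportional scheme need not give the distribution closest to the original. For every $\phi$-divergence that separates distributions, we determine how well the closest covariation can be approximated in discrete networks with positive probabilities. Let $\kappa(\phi)$ be the worst ratio, over all networks and multi-way analyses, between the divergence under proportional covariation and the least possible divergence. We prove that no polynomial-time algorithm guarantees a smaller ratio unless $\mathrm P=\mathrm{NP}$, and that $\kappa(\phi)$ is finite if and only if $\phi$ satisfies four explicit growth conditions. The same constant is valid for staged trees and finite-horizon dynamic networks. General monomial models, in which powers and repeated monomials are allowed, are more rigid: there a bounded $\phi$-divergence has a finite worst ratio if and only if it is equivalent to the squared Hellinger distance. For the Chan-Darwiche distance we give a fully polynomial approximation scheme, given a junction tree whose cliques have boundedly many configurations.
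\end{abstract}

\begin{keyword}
Bayesian networks \sep Covariation \sep Martingale transforms \sep Monomial models \sep Sensitivity analysis \sep $\phi$-divergences
\end{keyword}

\end{frontmatter}

\section{Introduction}

The numbers in a \textit{Bayesian network} (BN) are seldom known precisely, and a \textit{sensitivity analysis} examines what happens when some of them are changed. A change to one probability forces changes to the other entries of its conditional distribution. A rule for making these is called a \textit{covariation scheme} \cite{Renooij}, and the usual one rescales them by a common factor \cite{Laskey}. The standard argument for this \textit{proportional} scheme is that it disturbs the model as little as possible. Chan and Darwiche \cite{CD05} proved this for one varied parameter and the distance now named after them, the CD distance. Leonelli, G\"orgen and Smith \cite{LGS} described models through their interpolating polynomials. They extended the result to every $\phi$-divergence and to multilinear models, for analyses in which no monomial contains two of the affected parameters. They left general \textit{multi-way} analyses as an open problem.

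Later work has found further cases of exact optimality. Leonelli and Riccomagno \cite{LR} did so for the Kullback-Leibler (KL) divergence of the varied distribution from the original one, and they showed that the proportional scheme is not always optimal. Leonelli \cite{Leo} treated one-way analyses in non-multilinear models. The related task of tuning parameters to meet a constraint on a query was studied in \cite{CD04}, and it is intractable in general \cite{KvdG}. These results do not say for which divergences the proportional scheme remains a good choice once it stops being optimal, or whether a more elaborate method could replace it.

We answer both questions in the worst case, for discrete BNs with positive probabilities and all $\phi$-divergences that separate distributions. Let $\kappa(\phi)$ be the largest factor by which the proportional scheme can miss the optimum. Theorem~\ref{th:class} states that $\kappa(\phi)$ is finite exactly when $\phi$ satisfies four growth conditions, with no smoothness or symmetry assumed. Theorem~\ref{th:hard} states that guaranteeing any factor below $\kappa(\phi)$ is NP-hard. Each divergence therefore falls into one of two classes. In the first, proportional covariation is within a constant factor of the optimum, whatever the size of the network and the number and size of the changes, and no efficient method has a better constant unless $\mathrm P=\mathrm{NP}$. In the second, every constant factor is NP-hard to achieve.

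The guarantee extends to all models generated by a probability tree. The polynomial framework of \cite{LGS} suggests asking whether it also follows from the monomial form alone. Theorem~\ref{th:mon} shows that it does not. If powers and repeated monomials are allowed, the only bounded $\phi$-divergences that keep a constant factor are those equivalent to the squared Hellinger distance. The CD distance is not a $\phi$-divergence, and we treat it separately. Theorem~\ref{th:cd} approximates its optimal covariation to any relative accuracy when the cliques of a given junction tree have boundedly many configurations.

Our main observation is that proportional covariation acts on likelihood ratios as a multiplicative version of a martingale transform \cite{B66}. The zigzag martingales that describe it come from Burkholder \cite{B81}, and they are the bimartingales of Aumann and Hart \cite{AH}. The Hellinger estimate in Lemma~\ref{lem:factor} is the Pythagorean lemma of communication complexity \cite{BJKS}. A recent theorem of similar form is Kontorovich's classification of the divergences that satisfy a homogenization inequality for product measures \cite{Kon}. His class differs from ours, since it contains total variation and both KL divergences.

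Sections~\ref{sec:models} and~\ref{sec:div} introduce the models and the divergences. Section~\ref{sec:tree} contains the results for BNs and other tree models, and Section~\ref{sec:mon} those for general monomial models. A discussion closes the paper.

\section{Parametric models and covariation}\label{sec:models}

\subsection{Monomial and tree models}

Let $[n]=\{1,\dots,n\}$. A parameter vector $\theta$ consists of \textit{blocks} $\theta_j=(\theta_{js})_{s\in[r_j]}$, $j\in[n]$. The entries of each block are strictly positive and sum to one.

\begin{definition}
A \textit{monomial model} is a finite set $\Y$ of atoms, together with vectors $\alpha_y$ of nonnegative integers, whose \textit{interpolating polynomial} $\sum_{y\in\Y}\theta^{\alpha_y}$ equals one for every parameter vector $\theta$. The atomic probabilities are $p_\theta(y)=\theta^{\alpha_y}$. Different atoms may have the same monomial.
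\end{definition}

\begin{definition}
A \textit{tree model} is given by a finite rooted tree in which each inner vertex is assigned a block, whose entries label the outgoing edges bijectively. Its atoms are the root-to-leaf paths, and the monomial of a path is the product of its labels.
\end{definition}

Tree models are the staged trees of \cite{SA}. Revealing the variables of a BN in topological order gives a tree model whose blocks are the rows of the conditional probability tables (CPTs). A block may be used many times, even along one path. Context-specific BNs and dynamic BNs with a finite horizon are therefore tree models too.

\subsection{Covariation}

\begin{definition}
A \textit{multi-way analysis} of $\theta$ specifies proper subsets $V_j\subset[r_j]$ and new values $\tau_{js}>0$, $s\in V_j$, with $\sum_{s\in V_j}\tau_{js}<1$. A \textit{covariation} is a parameter vector $\bar\theta$ such that $\bar\theta_{js}=\tau_{js}$ for $s\in V_j$, and $\bar\theta_j=\theta_j$ whenever $V_j$ is empty. The \textit{proportional} covariation $\tilde\theta$ is given by
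\[
\tilde\theta_{js}=c_j\theta_{js}\quad(s\notin V_j),\qquad
c_j=\frac{1-\sum_{s\in V_j}\tau_{js}}{1-\sum_{s\in V_j}\theta_{js}}.
\]
\end{definition}

A competing covariation may be chosen with full knowledge of the model. In particular, its change in one block may be designed to offset changes in others.

\section{Divergence measures}\label{sec:div}

Let $\phi:(0,\infty)\to\mathbb R$ be convex with $\phi(1)=0$. The $\phi$-divergence \cite{AS} and the CD distance \cite{CD05} are
\[
\D_\phi(p_{\bar\theta},p_\theta)=\sum_{y\in\Y}p_\theta(y)\,\phi\!\left(\frac{p_{\bar\theta}(y)}{p_\theta(y)}\right),\qquad
\D_{\mathrm{CD}}(p_{\bar\theta},p_\theta)=\log\max_{y}\frac{p_{\bar\theta}(y)}{p_\theta(y)}-\log\min_{y}\frac{p_{\bar\theta}(y)}{p_\theta(y)}.
\]
Throughout, $\phi$ is not affine on any neighbourhood of $1$. This is the condition for $\D_\phi$ to vanish only on equal distributions. Adding a multiple of $x-1$ to $\phi$ does not alter $\D_\phi$, so we normalize the one-sided derivatives to satisfy $\phi'(1-)=-\phi'(1+)$. Then $\phi$ is nonnegative, nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. It is positive on at least one of $(0,1)$ and $(1,\infty)$.

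\begin{definition}
A covariation is \textit{$K$-optimal} if its divergence from $p_\theta$ is at most $K$ times that of every other covariation for the same analysis. We write $\kappa(\phi)$ for the least $K\ge1$ such that proportional covariation is $K$-optimal for $\D_\phi$ in every multi-way analysis of every BN, and put $\kappa(\phi)=\infty$ if there is none. We define $\kmon(\phi)$ in the same way over all monomial models.
\end{definition}

The classification involves four conditions on the normalized function $\phi$:
\begin{itemize}
\item[(C1)] $\phi(x)=O(x)$ as $x\to\infty$;
\item[(C2)] either $\phi(0+)<\infty$, or $\phi\bigl(x/\phi(x)\bigr)=O(\phi(x))$ as $x\to0$;
\item[(C3)] $\phi(1+2s)+\phi(1-2s)=O(\phi(1+s))$ as $s\to0$ through values of either sign;
\item[(C4)] $\int_0^s\phi(1+v)v^{-2}\,dv=O(\phi(1+s)/s)$ as $s\downarrow0$.
\end{itemize}
The last two are local forms of conditions familiar from maximal inequalities in Orlicz spaces. Both hold if $\phi$ is twice differentiable at $1$ with $\phi''(1)>0$. Condition (C3) implies that $\phi(x)>0$ for all $x\ne1$, since otherwise $\phi$ would vanish near $1$ on one side and hence on both.

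We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ depending only on $\phi$, and $f\asymp g$ if also $g\lesssim f$.

\section{Sensitivity analysis in tree models}\label{sec:tree}

\subsection{A martingale description of covariation}

\begin{definition}
A \textit{zigzag martingale} is a martingale $(X_k,Z_k)_{k=0}^N$ with positive coordinates, on a finite probability space, in which at each step, given the past, at most one coordinate can change. We write $(X,Z)$ for its final value, $L_k=X_kZ_k$ and $L=XZ$.
\end{definition}

The product $L_k$ is again a martingale. By splitting steps into binary ones and inserting idle steps, we can put any zigzag martingale into \textit{normal form} without changing the law of $(X,Z)$. In this form step $k$ is decided by a binary variable $Y_k$ with positive conditional probabilities, only $X$ moves at odd steps, and only $Z$ moves at even steps.

\begin{lemma}\label{lem:factor}
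Let $\bar\theta$ be a covariation in a monomial model. Regard $X=p_{\tilde\theta}/p_\theta$, $L=p_{\bar\theta}/p_\theta$ and $Z=L/X$ as random variables under $p_\theta$. Then $\E X=\E Z=\E L=1$ and
\begin{equation}\label{eq:pyth}
\max\bigl\{\E(\sqrt X-1)^2,\ \E(\sqrt Z-1)^2\bigr\}\le2\,\E(\sqrt L-1)^2 .
\end{equation}
In a tree model, $(X,Z)$ is the final value of a zigzag martingale started at $(1,1)$.
\end{lemma}

\begin{proof}
Put $\hat\theta_{js}=\theta_{js}\bar\theta_{js}/\tilde\theta_{js}$. This equals $\theta_{js}$ for $s\in V_j$ and $\bar\theta_{js}/c_j$ otherwise. Hence $\sum_{s\notin V_j}\hat\theta_{js}=\sum_{s\notin V_j}\theta_{js}$, and $\hat\theta$ is a parameter vector. The monomial form gives $Z=p_{\hat\theta}/p_\theta$, so all three means equal one.

As in \cite{BJKS}, we have $\sqrt X+\sqrt{ZL}\ge2\sqrt L$ and $\E\sqrt{ZL}\le1$. Thus $1-\E\sqrt X\le2(1-\E\sqrt L)$, and the same holds for $Z$. This is (\ref{eq:pyth}).

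In a tree model, reveal the edge leaving a vertex with block $j$ in two steps. First reveal its index $s$ if $s\in V_j$, and otherwise only the fact that $s\notin V_j$. This determines $\tilde\theta_{js}/\theta_{js}$, which has conditional mean one, and we multiply the first coordinate by it. Then reveal $s$ and multiply the second coordinate by $\hat\theta_{js}/\theta_{js}$. This factor also has conditional mean one, by the first paragraph. The process stays constant once a leaf is reached.
\end{proof}

\begin{proposition}\label{prop:zig}
The constant $\kappa(\phi)$ is the least $K\ge1$ such that
\begin{equation}\label{eq:zig}
\E\phi(X)\le K\,\E\phi(XZ)
\end{equation}
for every zigzag martingale started at $(1,1)$. If it is finite, proportional covariation is $\kappa(\phi)$-optimal in every tree model.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:factor}, inequality (\ref{eq:zig}) implies $K$-optimality in every tree model, and so in every BN.

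Conversely, take a zigzag martingale in normal form started at $(1,1)$. Let $p$ be the system of conditional distributions of $Y_k$ given $Y_1,\dots,Y_{k-1}$. Multiplying these by $L_k/L_{k-1}$ gives a second such system $q$. For small $\eta>0$, define a BN $\mathcal N_\eta$ on the complete graph over $Y_1,\dots,Y_N$ as follows.
\begin{itemize}
\item Odd variables are binary and have the rows of $p$. In each row, the first entry is varied to its value in $q$.
\item Even variables have a third state $*$ and rows $((1-\eta)p,\eta)$. In each row, $\eta$ is varied to $2\eta$.
\item Rows whose parent configuration contains $*$ are an exception. They are uniform and are not varied.
\end{itemize}
A covariation replaces the varied even rows by $((1-2\eta)u,2\eta)$, where $u$ is a system of distributions on $\{0,1\}$. Thus $u$ ranges over an open cube. We write $u=p$ and $u=q$ for the even rows of those two systems. The proportional covariation is $u=p$.

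Let $F_\eta(u)$ be the resulting divergence, and let $F_0(u)$ be its analogue without the state $*$. Atoms containing $*$ have total probability at most $N\eta$. For $u$ in a compact subset of the cube, their likelihood ratios stay in a compact subset of $(0,\infty)$. Hence $F_\eta\to F_0$ locally uniformly as $\eta\to0$. Since $F_0(p)=\E\phi(X)$ and $F_0(q)=\E\phi(XZ)$, the inequalities $F_\eta(p)\le KF_\eta(q)$ imply (\ref{eq:zig}).
\end{proof}

\subsection{The $\phi$-divergences with a finite ratio}

We first derive the four conditions from (\ref{eq:zig}). All steps in the following constructions have two outcomes, whose probabilities are fixed by the martingale property.

\begin{proposition}\label{prop:nec}
If $K=\kappa(\phi)<\infty$, then (C1)--(C4) hold. Moreover, (\ref{eq:zig}) then holds for zigzag martingales started at $(1,z)$, for every $z>0$.
\end{proposition}

\begin{proof}
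\textit{Step 1: differentiability at $1$.} Fix $s\in(0,1]$ and $n\ge1$. Put $s_k=2^{k-n}s$ and $a_k=1+s_k$. Move $X$ from $1$ to $1\pm s_0$, and stop at $1-s_0$. Otherwise move $Z$ to $1/a_0$ or $a_0$. Then, for $0\le k<n$:
\begin{itemize}
\item from $(a_k,a_k)$, move $Z$ to $1/a_k$ or $a_{k+1}$;
\item from $(a_k,a_{k+1})$, move $X$ to $1/a_{k+1}$ or $a_{k+1}$.
\end{itemize}
Stop as soon as the product returns to $1$, or on reaching $(a_n,a_n)$.

The product minus one is a martingale. A state of this path with product $\ell>1$ is therefore reached with probability $s_0/(2(\ell-1))$. The probability of moving from $(a_k,a_k)$ to $(a_k,1/a_k)$, where the process stops, is
\[
\frac{s_0}{2}\left(\frac1{a_k^2-1}-\frac1{a_ka_{k+1}-1}\right)
=\frac{s_0}{2s_k}\cdot\frac{1+s_k}{(2+s_k)(3+2s_k)}\ge\frac{s_0}{16s_k}.
\]
Also $\E\phi(L)\le\phi(1-s_0)/2+s_0\phi(1+3s)/(4s)$. So (\ref{eq:zig}) gives
\[
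\sum_{i=1}^n\frac{\phi(1+2^{-i}s)}{2^{-i}s}\le8K\,\frac{\phi(1-s_0)}{s_0}+4K\,\frac{\phi(1+3s)}{s}.
\]
The right side is bounded as $n\to\infty$. The series thus converges, which forces $\phi'(1+)=0$. By our normalization $\phi'(1-)=0$ too, so the first term on the right tends to zero. Comparing the series with an integral, we obtain
\begin{equation}\label{eq:hardy}
\int_0^{s/2}\frac{\phi(1+v)}{v^2}\,dv\le4K\,\frac{\phi(1+3s)}{s}.
\end{equation}

\textit{Step 2: other starting points.} Take a zigzag martingale started at $(1,z)$. Prefix a step from $(1,1)$ in which $Z$ moves to $z$ with a small probability $\pi$, and otherwise moves to $z_\pi=(1-\pi z)/(1-\pi)$ and stops. Then
\[
\pi\,\E\phi(X)\le K\bigl(\pi\,\E\phi(XZ)+\phi(z_\pi)\bigr).
\]
By Step 1, $\phi(z_\pi)=o(\pi)$. Dividing by $\pi$ and letting $\pi\to0$ proves the last assertion of the proposition.

\textit{Step 3: (C3) and (C4).} Let $0<|h|\le1$ and start at $(1,e^h)$. Perform the following cycle at most twelve times. Multiply $X$ by $e^h$ or $e^{-h}$, stopping in the second case. Then multiply $Z$ by $e^{-h}$ or $e^h$, again stopping in the second case.

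Each outcome has conditional probability at least $1/4$, and the product always lies between $1$ and $e^{3h}$. Twelve completed cycles give $X=e^{12h}$. If the roles of the coordinates in the cycle are exchanged, they give $X=e^{-12h}$. By Step 2,
\[
\phi(e^{\pm12h})\le4^{24}K\phi(e^{3h}).
\]
Put $1+s=e^{3h}$. For small $|s|$, both $1+2s$ and $1-2s$ lie between $(1+s)^{-4}$ and $(1+s)^4$. This proves (C3), and (C4) follows from (C3) and (\ref{eq:hardy}).

\textit{Step 4: (C1) and (C2).} Let $\delta=1/(2K)$ and $x\ge2K$. Start at $(1,\delta)$ and move $X$ to $1/2$ or $x$. The second value has probability $\pi=1/(2x-1)$. Convexity gives $\phi(\delta x)\le\delta\phi(x)$, so Step 2 yields
\[
\pi\phi(x)\le K\phi(\delta/2)+\pi\phi(x)/2 .
\]
This proves (C1).

Finally let $x<1\le z$. Start at $(1,z)$ and move $X$ to $x/z$ or $2-x/z$. Step 2 and (C1) give
\[
\phi(x/z)\le K\bigl(\phi(x)+\phi(2z)\bigr)\lesssim\phi(x)+z .
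\]
If $\phi(0+)=\infty$, the choice $z=\phi(x)$ for small $x$ proves (C2).
\end{proof}

For the converse, put
\[
\omega(x)=\phi(1+|x-1|),\qquad \Phi(s)=\phi(1+\min\{s,1\}).
\]
Suppose that (C1) and (C3) hold. Use (C3) near $1$, use (C1) and convexity near infinity, and use continuity and positivity elsewhere. This gives
\begin{equation}\label{eq:basic}
\begin{gathered}
\omega\lesssim\phi\ \text{ on }(0,\infty),\qquad \phi\lesssim\omega\ \text{ on }[\tfrac12,\infty),\\
x\lesssim1+\omega(x)\lesssim1+x,\qquad \phi(1+2s)\lesssim\phi(1+s)\quad(s>0).
\end{gathered}
\end{equation}
The next lemma reduces the problem from $\phi$ to the symmetrized function $\omega$.

\begin{lemma}\label{lem:point}
Under (C1)--(C3), we have $\phi(x)\lesssim\phi(xz)+\omega(x)+\omega(z)$ for all $x,z>0$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:shift}
\phi(y/z)\lesssim\phi(y)+z\qquad(0<y\le1\le z).
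\end{equation}
This is clear if $\phi(0+)<\infty$. Otherwise choose $w_0\ge1$ such that the bound in (C2) holds at all points of $(0,1)$ where $\phi\ge w_0$. Let $w=\max\{\phi(y),z,w_0\}$, and choose $y'\le y$ with $\phi(y')=w$. Since $y'/w\le y/z\le1$, we get $\phi(y/z)\le\phi(y'/w)\lesssim w$. This proves (\ref{eq:shift}).

For $x\ge1/2$ the lemma follows from (\ref{eq:basic}). Let $x<1/2$. If $z\le1$, then $\phi(x)\le\phi(xz)$. If $z>1$, put $z'=\min\{z,1/x\}$. The value $\phi(xz')$ is either $\phi(xz)$ or zero, so (\ref{eq:shift}) gives $\phi(x)\lesssim\phi(xz)+z$. Finally, $z\lesssim1+\omega(z)\lesssim\omega(x)+\omega(z)$.
\end{proof}

We use the Burkholder-Davis-Gundy inequality in the following form (see \cite{B73} and \cite[Ch.~IV, \S4]{RY}). Suppose that $\Phi$ is continuous and nondecreasing, $\Phi(0)=0$ and $\Phi(2s)\le C\Phi(s)$. Then, for continuous martingales $W$ started at zero, $\E\Phi(\sup_t|W_t|)$ and $\E\Phi(\langle W\rangle_\infty^{1/2})$ agree up to factors depending only on $C$. Here $\langle W\rangle$ is the quadratic variation. Our function $\Phi$ meets these requirements by (\ref{eq:basic}).

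\begin{lemma}\label{lem:bdg}
Assume (C1), (C3) and (C4). Let $M$ be a continuous martingale with $M_0=1$ and values in a compact subset of $(0,\infty)$. Then
\[
\E\,\omega(M_\infty)\asymp\E\,\Phi\bigl(\langle\log M\rangle_\infty^{1/2}\bigr).
\]
\end{lemma}

\begin{proof}
We compare both sides with $\E\Phi(M^*)$, where $M^*=\sup_t|M_t-1|$. Let $T$ be the first time at which $|M_t-1|=1/2$, and put $V=\langle\log M\rangle$. Note that $\Pr(T<\infty)\lesssim\E\Phi(M^*)$.

Since $d\langle M\rangle=M^2\,dV$, we have $V_T/4\le\langle M\rangle_T\le9V_T/4$. The inequality quoted above, applied to $M-1$ stopped at $T$, gives
\[
\E\Phi(V_T^{1/2})\asymp\E\Phi(\min\{M^*,1/2\})\asymp\E\Phi(M^*).
\]
Moreover,
\[
\Phi(V_T^{1/2})\le\Phi(V_\infty^{1/2})\le\Phi(V_T^{1/2})+\Phi(1)\mathbf 1_{T<\infty}.
\]
Hence $\E\Phi(V_\infty^{1/2})\asymp\E\Phi(M^*)$.

On $\{T=\infty\}$ we have $\omega(M_\infty)\le\Phi(M^*)$. On the complement, (\ref{eq:basic}) and optional stopping give
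\[
\E[\omega(M_\infty);T<\infty]\lesssim\E[1+M_T;T<\infty]\le\tfrac52\Pr(T<\infty).
\]
Thus $\E\omega(M_\infty)\lesssim\E\Phi(M^*)$.

For the reverse bound, put $R=|M_\infty-1|$ and $R_1=\min\{R,1\}$. Doob's inequality gives $\Pr(M^*>2s)\le\E[R;R>s]/s$. For $0<s<1$, convexity gives $\Phi'(s)\le\phi(1+2s)/s\lesssim\Phi(s)/s$. The bound in (C4) extends to $(0,1]$ by continuity. Therefore
\begin{align*}
\E\Phi(M^*)&\lesssim\E\Phi(M^*/2)=\int_0^1\Phi'(s)\Pr(M^*>2s)\,ds\\
&\lesssim\E\left[R\int_0^{R_1}\frac{\Phi(s)}{s^2}\,ds\right]
\lesssim\E\left[R\,\frac{\Phi(R_1)}{R_1};R>0\right]\le\E\phi(1+R).
\end{align*}
The last step holds because $\phi(1+s)/s$ is nondecreasing. Since $\phi(1+R)=\omega(M_\infty)$, the proof is complete.
\end{proof}

\begin{theorem}\label{th:class}
The following are equivalent.
\begin{enumerate}
\item For some finite $K$, proportional covariation is $K$-optimal for $\D_\phi$ in every multi-way analysis of every BN.
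\item The same holds for every tree model.
\item The function $\phi$ satisfies (C1)--(C4).
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:zig} and~\ref{prop:nec}, it remains to deduce (\ref{eq:zig}) from (C1)--(C4).

Take a zigzag martingale in normal form started at $(1,1)$. Replace each step by a Brownian motion of the moving coordinate, run until it reaches one of its two possible next values. A step in which neither coordinate moves is decided by an independent coin. This gives continuous martingales $X_t$ and $Z_t$, bounded above and away from zero, whose limits have the law of $(X,Z)$.

The two coordinates move on disjoint time intervals, so $\langle X,Z\rangle=0$. Hence $L_t=X_tZ_t$ is a martingale, and
\[
\langle\log L\rangle=\langle\log X\rangle+\langle\log Z\rangle .
\]
Applying Lemma~\ref{lem:bdg} to all three martingales, and then (\ref{eq:basic}), gives
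\[
\E\omega(X)+\E\omega(Z)\lesssim\E\Phi\bigl(\langle\log L\rangle_\infty^{1/2}\bigr)\lesssim\E\omega(L)\lesssim\E\phi(L).
\]
Lemma~\ref{lem:point} now yields $\E\phi(X)\lesssim\E\phi(L)$.
\end{proof}

\begin{example}\label{ex:class}
The Jensen-Shannon divergence satisfies all four conditions. The power divergence generated by
\[
\frac{x^a-1-a(x-1)}{a(a-1)},
\]
with limits taken at $a=0$ and $a=1$, does so exactly when $0\le a<1$. The Matusita divergence generated by $|x^{1/r}-1|^r$, $r\ge1$, does so exactly when $r>1$. Total variation, the case $r=1$, fails (C4).

Condition (C2) places a boundary strictly between logarithmic and power growth. Suppose that $\phi(x)\asymp\exp\{(\log(1/x))^\beta\}$ near zero, with $0<\beta\le1$. Writing $t=\log(1/x)$, the condition asks that $(t+t^\beta)^\beta-t^\beta$ be bounded as $t\to\infty$. This holds exactly when $\beta\le1/2$.
\end{example}

\subsection{The limits of efficient covariation}

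Proportional covariation uses no information about the network outside the varied rows. We now show that, in the worst case, an efficient algorithm gains nothing from that information. An instance is a BN with explicit CPTs and a multi-way analysis, all with rational entries. The output is a rational covariation. We encode formulas in networks as in \cite{Cooper,DL}.

\begin{theorem}\label{th:hard}
Let $1\le K<\kappa(\phi)$. Finding a $K$-optimal covariation for $\D_\phi$ is NP-hard. This remains true if every variable has at most three states and the in-degree is bounded by a constant depending on $\phi$ and $K$.

Furthermore, no rule that depends only on the varied rows and their prescribed new entries is $K$-optimal on every instance, whatever its computational cost.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:zig}, there are systems $p$ and $q$, as in its proof, with $F_0(p)>KF_0(q)$. By continuity we may take them rational. Choose a closed rational box $U$ inside the open cube, with $p$ in its interior, such that $\min_UF_0>KF_0(q)$.

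Let $H_\eta(u)$ be the divergence in $\mathcal N_\eta$ when the even rows are changed as before and the odd rows are left unchanged. Then $H_\eta(p)\to0$ as $\eta\to0$. We claim that
\[
\liminf_{\eta\to0}\ \inf_{u\notin U}H_\eta(u)>0 .
\]
Otherwise, by compactness, there is a limit point $u\ne p$ in the closed cube at which $\phi$ vanishes on the likelihood ratios of all atoms without $*$. Since $\phi$ is positive on one side of $1$, these ratios are all at least one or all at most one. They have mean one, so they all equal one. This forces $u=p$, a contradiction.

We can therefore fix rational numbers $\eta,\gamma>0$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:gap}
\begin{aligned}
F_\eta(u)&>KF_\eta(q)+\gamma&&(u\in U),\\
H_\eta(u)&>KH_\eta(p)+\gamma&&(u\notin U),
\end{aligned}
\qquad\qquad \rho K\max\{H_\eta(q),F_\eta(p)\}\le\gamma .
\end{equation}
All these objects depend only on $\phi$ and $K$.

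Take a Boolean formula with $\nu$ inputs and $g\ge1$ gates of fan-in at most two. Put $\beta=\rho2^{-\nu-2}$. Build a BN with independent uniform inputs and one variable for each gate, which gives the wrong value with probability $\rho\beta/g$. Let $T$ be the output gate. Add a binary child $S$ of $T$ with
\[
\Pr(S=1\mid T=1)=1/2,\qquad\Pr(S=1\mid T=0)=\beta .
\]
Finally attach $\mathcal N_\eta$. Make $S$ an additional parent of all its variables, and $T$ an additional parent of its odd variables. The original rows do not depend on these new parents. Apply the variations of the even rows only where $S=1$, and those of the odd rows only where $S=T=1$.

This instance has positive entries and can be constructed in polynomial time. Its covariations are again indexed by $u$, and their divergence is
\[
D(u)=aF_\eta(u)+bH_\eta(u),\qquad a=\Pr(S=1,T=1),\quad b=\Pr(S=1,T=0).
\]

Suppose that the formula is satisfiable. Then $\Pr(T=1)\ge2^{-\nu}(1-\rho\beta)\ge2^{-\nu-1}$, so $b\le\beta\le\rho a$. For $u\in U$, (\ref{eq:gap}) gives
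\[
D(u)>aKF_\eta(q)+a\gamma\ge KD(q).
\]
Every $K$-optimal covariation thus lies outside $U$.

Suppose that the formula is unsatisfiable. Then $\Pr(T=1)\le\rho\beta\le1/2$, so $a\le\rho\beta/2\le\rho b$. For $u\notin U$, (\ref{eq:gap}) gives
\[
D(u)>bKH_\eta(p)+b\gamma\ge KD(p).
\]
Every $K$-optimal covariation thus lies in $U$.

Testing whether the output lies in $U$ therefore decides satisfiability. For the last assertion, note that the varied rows and their new entries are the same for all formulas. A rule that sees only these returns the same $u$ in both cases, and so fails in one of them.
\end{proof}

\begin{corollary}\label{cor:dich}
Assume that $\mathrm P\ne\mathrm{NP}$. Optimal covariation for $\D_\phi$ in BNs has a polynomial-time constant-factor approximation if and only if (C1)--(C4) hold. In that case the best possible factor is $\kappa(\phi)$, and proportional covariation attains it. This factor equals one if and only if $\phi(x)=c(x-1-\log x)$ for some $c>0$, that is, $\D_\phi$ is a multiple of the KL divergence of the original distribution from the varied one.
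\end{corollary}

\begin{proof}
Only the last assertion is not contained in Theorems~\ref{th:class} and~\ref{th:hard}. For the stated $\phi$, Lemma~\ref{lem:factor} and Jensen's inequality give $\E\phi(L)-\E\phi(X)=-c\,\E\log Z\ge0$.

Conversely, let $\kappa(\phi)=1$. Let $X$ have mean one and take two values $x<1<y$ at which $\phi$ is differentiable. By Proposition~\ref{prop:nec}, the function $z\mapsto\E\phi(zX)$ is minimized at $z=1$. Hence $\E[X\phi'(X)]=0$, which says that
\[
\frac{x\phi'(x)}{x-1}=\frac{y\phi'(y)}{y-1}.
\]
Thus $\phi'(x)=c(1-1/x)$ almost everywhere, for some constant $c$. Integration completes the proof.
\end{proof}

\begin{example}
For the squared Hellinger distance, $\phi(x)=(\sqrt x-1)^2$, inequality (\ref{eq:pyth}) gives $\kappa(\phi)\le2$. Start at $(1,z)$ and take one step in $X$ with $\E\sqrt X$ close to zero. Then $\E\phi(X)$ is close to $2$, and $\E\phi(zX)$ is close to $1+z$. Letting $z\to0$ in Proposition~\ref{prop:nec} shows that $\kappa(\phi)=2$. Every factor below $2$ is therefore NP-hard. For total variation, Pearson's $\chi^2$ and the KL divergence used in \cite{LR}, every constant factor is NP-hard, by Example~\ref{ex:class}.
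\end{example}

\subsection{The Chan-Darwiche distance}

For the CD distance, a nearly optimal covariation can be computed when the network has a small junction tree. We propagate sets of rounded messages, a technique used for credal networks in \cite{MCZ}. The proportional covariation supplies the scale of the rounding.

\begin{theorem}\label{th:cd}
Fix $w$. Suppose that an instance is given with a junction tree in which every clique has at most $w$ configurations. For $\varepsilon\in(0,1)$, a $(1+\varepsilon)$-optimal covariation for $\D_{\mathrm{CD}}$ can be found in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Let the network have $m$ variables, and put $\delta=\max_{j,s}|\log(\tilde\theta_{js}/\theta_{js})|$. If $\delta=0$, the proportional covariation has distance zero, so assume that $\delta>0$.

Let $\bar\theta$ be a covariation at distance $d$. Each $\bar\theta_{js}/\theta_{js}$ is a quotient of two conditional means of $p_{\bar\theta}/p_\theta$, and so lies in $[e^{-d},e^d]$. Each $\tilde\theta_{js}/\theta_{js}$ is a weighted average of such ratios, so $d\ge\delta$. The proportional covariation has distance at most $2m\delta$. By compactness there is an optimal covariation $\theta^*$. Its distance $d^*$ lies in $[\delta,2m\delta]$, and $|\log(\theta^*_{js}/\theta_{js})|\le2m\delta$ for all $j,s$.

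Choose a rational $b>1$ of polynomial length such that $\lambda=\log b$ lies between $\varepsilon\delta/(16m)$ and $\varepsilon\delta/(8m)$. In each varied row, allow only those covariations whose entries outside $V_j$ are proportional to $\theta_{js}b^{n_s}$, for integers $|n_s|\le33m^2/\varepsilon$. The choice
\[
n_s=\lfloor\lambda^{-1}\log(\theta^*_{js}/\theta_{js})\rfloor
\]
approximates each entry of $\theta^*$ within a factor $b$. Some allowed covariation thus has distance at most $d^*+2m\lambda$.

Now approximate each allowed value of $\log(\bar\theta_{js}/\theta_{js})$ by an integer multiple of $\lambda$, with error at most $\lambda$. This changes every distance by at most $2m\lambda$. An exact minimizer of the rounded problem therefore has true distance at most $d^*+6m\lambda\le(1+\varepsilon)d^*$.

In the rounded problem we choose, for each variable $i$, one of $(m/\varepsilon)^{O(w)}$ integer tables $f_i$ on its family, with entries of size $O(m^2/\varepsilon)$. The aim is to minimize
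\[
\max_y\sum_if_i(y)-\min_y\sum_if_i(y).
\]
Root the junction tree. Duplicate cliques so that each has at most two children and is assigned at most one table. For a choice of the tables in a subtree, record the maximum and the minimum of their sum for each configuration of the separator above that subtree.

This record is an integer vector of length at most $2w$ with entries of size $O(m^3/\varepsilon)$, so it has $(m/\varepsilon)^{O(w)}$ possible values. It is determined by the records of the children and the table at the clique. We can thus list all attainable records from the leaves upwards, keeping one choice of tables for each. At the root the separator is empty, and we select the record with the smallest difference.
\end{proof}

\section{Sensitivity analysis in general monomial models}\label{sec:mon}

A general monomial model has no order in which its parameters are revealed, so the martingale in Lemma~\ref{lem:factor} is unavailable. The next theorem shows that this changes the classification itself.

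\begin{theorem}\label{th:mon}
\begin{enumerate}
\item If (C1) and (C2) hold and $\phi(1+s)\asymp s^2$ as $s\to0$, then $\kmon(\phi)<\infty$.
\item Suppose that $\phi(0+)<\infty$, as is the case for every bounded $\phi$-divergence. Then $\kmon(\phi)<\infty$ if and only if $\phi(x)\asymp(\sqrt x-1)^2$ on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the assumptions of part 1, condition (C3) holds and $\omega(x)\asymp(\sqrt x-1)^2$. Inequalities (\ref{eq:pyth}) and (\ref{eq:basic}) give $\E\omega(X)+\E\omega(Z)\lesssim\E\phi(L)$, and Lemma~\ref{lem:point} completes the proof. This also gives the sufficiency in part 2.

Now suppose that $\phi(0+)<\infty$ and $K=\kmon(\phi)<\infty$. Conditions (C1)--(C4) hold by Proposition~\ref{prop:nec}. Hence $\phi\asymp\omega$ and
\begin{equation}\label{eq:lin}
\phi(2)(x-2)\le\phi(x)\lesssim1+x\qquad(x>0).
\end{equation}
It suffices to prove that $\phi(1+t)\asymp t^2$ for $0<t\le1/4$.

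\textit{Step 1: the model.} Take two binary blocks $(u,u')$ and $(v,v')$. For a large integer $k$, put
\[
B=\sum_{k/4\le i\le3k/4}b_i\,(uv)^i(u'v')^{k-i},\qquad
b_i=\left\lfloor2\Bigl(1-\frac1k\Bigr)\binom{2k}{2i}\right\rfloor .
\]
We claim that $B<1$ on the closed square $0\le u,v\le1$. Put $A=\sqrt{uv}+\sqrt{u'v'}$, so that $A\le1$. If $A=0$ then $B=0$. Otherwise let $W$ be binomial with $2k$ trials and success probability $\pi=\sqrt{uv}/A$. Then
\[
B\le2(1-1/k)\Pr(W\text{ is even and }k/2\le W\le3k/2).
\]
For $\pi\in[1/8,7/8]$ the right side is at most $(1-1/k)(1+(3/4)^{2k})$. For other $\pi$ it is at most $16/k$, by Chebyshev's inequality. Both bounds are below one for large $k$.

We complete $B$ to a model by the argument of P\'olya's positivity theorem \cite{Polya}. For $d\ge k$, the polynomial
\[
B'=(u+u')^d(v+v')^d-(u+u')^{d-k}(v+v')^{d-k}B
\]
has integer coefficients. Write $(a)_i$ for a falling factorial. The coefficient of $u^au'^{\,d-a}v^cv'^{\,d-c}$, divided by $\binom da\binom dc$, is
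\[
1-\sum_ib_i\,\frac{(a)_i(d-a)_{k-i}}{(d)_k}\cdot\frac{(c)_i(d-c)_{k-i}}{(d)_k}.
\]
As $d\to\infty$, this differs from the value of $1-B$ at $(u,v)=(a/d,c/d)$ by $o(1)$, uniformly in $a$ and $c$. For large $d$ all coefficients of $B'$ are therefore positive. Since $B+B'=1$ on the parameter space, the monomials of $B$ and $B'$, counted with multiplicity, form a monomial model.

\textit{Step 2: two analyses.} Start from $u=v=1/2$. Fix $t\in(0,1/4]$ and put $s=t\sqrt{2/k}$. Let $X$ be the likelihood ratio obtained by moving $u$ to $(1+s)/2$. Let $L$ be the ratio obtained by also moving $v$ to $(1\pm s)/2$. For either sign,
\begin{equation}\label{eq:mon}
\E\phi(X)\le K\,\E\phi(L).
\end{equation}
To see this, add a third entry $v''$ to the second block, substitute $v+v''$ for $v$ in $B+B'$, and expand. Start this block at $((1-\eta)/2,(1-\eta)/2,\eta)$. Vary $u$ as above, and vary $v''$ to $2\eta$. As $\eta\to0$, the divergence of the proportional covariation tends to $\E\phi(X)$. That of the covariation with $v:v'=(1\pm s):(1\mp s)$ tends to $\E\phi(L)$. As in Proposition~\ref{prop:zig}, the atoms containing $v''$ contribute nothing in the limit.

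\textit{Step 3: the limit $k\to\infty$.} The atoms of $B$ with index $i$ have total probability $b_i4^{-k}$. By the de Moivre-Laplace theorem, the probability of all atoms of $B$ tends to one, and $(2i-k)/\sqrt{k/2}$ converges in law to a standard normal variable $\xi$. On these atoms $X=(1+s)^i(1-s)^{k-i}$. We have $L=X^2$ for the plus sign and $L=(1-s^2)^k$ for the minus sign. The limits in law are
\[
X\to e^{t\xi-t^2},\qquad L\to e^{2t\xi-2t^2}\ \text{ (plus)},\qquad L\to e^{-2t^2}\ \text{ (minus)}.
\]
The weights $b_i4^{-k}$ are at most twice the corresponding probabilities of a symmetric binomial distribution. Its moment generating function shows that $X$ and $L$ have bounded second moments on the atoms of $B$. On those atoms we may thus pass to the limit in the expectations of $X$, $L$, $\phi(X)$ and $\phi(L)$.

Since $\E X=\E L=1$, the remaining mass lies on the atoms of $B'$, whose probability tends to zero. They contribute $1-e^{-t^2/2}$ to $\E X$ in the limit. Their limiting contribution to $\E L$ is $0$ for the plus sign and $1-e^{-2t^2}$ for the minus sign. Combining this with (\ref{eq:lin}) and (\ref{eq:mon}), we obtain
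\begin{align}
t^2&\lesssim\E\phi(e^{2t\xi-2t^2})&&\text{(plus)},\label{eq:plus}\\
\E\phi(e^{t\xi-t^2})&\lesssim\phi(e^{-2t^2})+t^2\lesssim t^2&&\text{(minus)}.\label{eq:minus}
\end{align}
The last step uses the fact that $\phi$ is Lipschitz near $1$.

On the event $\xi\ge2$ we have $e^{t\xi-t^2}\ge1+t$. So (\ref{eq:minus}) gives $\phi(1+t)\lesssim t^2$.

For the other direction, $|e^{2t\xi-2t^2}-1|\le t\Lambda$, where $\Lambda=(2|\xi|+2)e^{2|\xi|+2}$ has finite moments of all orders. The doubling bound in (\ref{eq:basic}) gives $\phi(1+t\Lambda)\lesssim\Lambda^C\phi(1+t)$, with $C$ depending only on $\phi$. Since $\phi\asymp\omega$, inequality (\ref{eq:plus}) now gives $t^2\lesssim\phi(1+t)$.
\end{proof}

\begin{example}
For the Matusita divergences of Example~\ref{ex:class}, proportional covariation is within a constant factor of the optimum in all tree models whenever $r>1$. In all monomial models this is true only for $r=2$.
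\end{example}

\section{Discussion}

Under a $\phi$-divergence, the case for proportional covariation in general multi-way analyses of BNs can now be assessed from $\phi$ alone. If (C1)--(C4) hold, the scheme has a guarantee that does not deteriorate with the size of the network, and unless $\mathrm P=\mathrm{NP}$ no efficient method has a better one. If one of them fails, then under the same assumption no efficient method has a constant guarantee at all. For bounded divergences, Theorem~\ref{th:mon} also shows how much of this depends on the tree behind the interpolating polynomial.

The hardness theorem concerns the worst case, and its networks are ones in which inference is itself hard. It leaves room for better methods when inference is easy, and Theorem~\ref{th:cd} gives one for the CD distance.

Two cases of the classification beyond trees remain open. We have not determined when $\kmon(\phi)$ is finite if $\phi(0+)=\infty$ and $\phi$ is not comparable to $(x-1)^2$ near $1$. Also, the models constructed in Theorem~\ref{th:mon} are not multilinear and contain repeated monomials. For the class of all multilinear models, Proposition~\ref{prop:nec} gives necessary conditions and Theorem~\ref{th:mon} gives sufficient ones. We do not know whether the necessary conditions suffice for that class.

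\begin{thebibliography}{99}

\bibitem{AS} S.~M. Ali and S.~D. Silvey. A general class of coefficients of divergence of one distribution from another. \textit{J. R. Stat. Soc. B}, 28:131--142, 1966.

\bibitem{AH} R.~J. Aumann and S. Hart. Bi-convexity and bi-martingales. \textit{Israel J. Math.}, 54:159--180, 1986.

\bibitem{BJKS} Z. Bar-Yossef, T.~S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. \textit{J. Comput. System Sci.}, 68:702--732, 2004.

\bibitem{B66} D.~L. Burkholder. Martingale transforms. \textit{Ann. Math. Statist.}, 37:1494--1504, 1966.

\bibitem{B73} D.~L. Burkholder. Distribution function inequalities for martingales. \textit{Ann. Probab.}, 1:19--42, 1973.

\bibitem{B81} D.~L. Burkholder. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. \textit{Ann. Probab.}, 9:997--1011, 1981.

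\bibitem{CD04} H. Chan and A. Darwiche. Sensitivity analysis in Bayesian networks: from single to multiple parameters. In \textit{Proc. 20th Conference on Uncertainty in Artificial Intelligence}, 2004.

\bibitem{CD05} H. Chan and A. Darwiche. A distance measure for bounding probabilistic belief change. \textit{Internat. J. Approx. Reason.}, 38:149--174, 2005.

\bibitem{Cooper} G.~F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. \textit{Artificial Intelligence}, 42:393--405, 1990.

\bibitem{DL} P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. \textit{Artificial Intelligence}, 60:141--153, 1993.

\bibitem{Kon} A. Kontorovich. A local-to-global principle for $f$-divergence homogenization. arXiv:2610.31164, 2026.

\bibitem{KvdG} J. Kwisthout and L.~C. van der Gaag. The computational complexity of sensitivity analysis and parameter tuning. In \textit{Proc. 24th Conference on Uncertainty in Artificial Intelligence}, 2008.

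\bibitem{Laskey} K.~B. Laskey. Sensitivity analysis for probability assessments in Bayesian networks. \textit{IEEE Trans. Syst. Man Cybern.}, 25:901--909, 1995.

\bibitem{Leo} M. Leonelli. Sensitivity analysis beyond linearity. arXiv:1901.02062, 2019.

\bibitem{LGS} M. Leonelli, C. G\"orgen and J.~Q. Smith. Sensitivity analysis, multilinearity and beyond. arXiv:1512.02266, 2015.

\bibitem{LR} M. Leonelli and E. Riccomagno. A geometric characterisation of sensitivity analysis in monomial models. arXiv:1901.02058, 2019.

\bibitem{MCZ} D.~D. Mau\'a, C.~P. de Campos and M. Zaffalon. Updating credal networks is approximable in polynomial time. \textit{Internat. J. Approx. Reason.}, 53:1183--1199, 2012.

\bibitem{Polya} G. P\'olya. \"Uber positive Darstellung von Polynomen. \textit{Vierteljschr. Naturforsch. Ges. Z\"urich}, 73:141--145, 1928.

\bibitem{Renooij} S. Renooij. Co-variation for sensitivity analysis in Bayesian networks: properties, consequences and alternatives. \textit{Internat. J. Approx. Reason.}, 55:1022--1042, 2014.

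\bibitem{RY} D. Revuz and M. Yor. \textit{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{SA} J.~Q. Smith and P.~E. Anderson. Conditional independence and chain event graphs. \textit{Artificial Intelligence}, 172:42--68, 2008.

\end{thebibliography}

\end{document}
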